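# The Sharp Worst-Case Error of Nonnegative Tucker Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large tensors are usually compressed to a small Tucker core before their latent features are extracted. Over the reals this step is lossless once each side of the core reaches the rank of the corresponding unfolding. Methods such as nnCANDELINC require nonnegative factors and a nonnegative core, and for them the analogous statement is known to fail. Here, we determine how much can be lost. Fix an order $d\ge3$, and consider nonnegative $n\times\cdots\times n$ tensors whose unfoldings have nonnegative rank at most $r$, where $r=o(n)$ grows faster than every power of $\log n$. We prove that the worst-case squared relative Frobenius error of the best nonnegative Tucker approximation with core shape $(\mu_1n,\dots,\mu_dn)$ converges to an explicit polynomial. It is the probability that at least two of $d$ independent events of probabilities $1-\mu_i$ occur. Keeping randomly chosen slices attains this error, so no method improves on it asymptotically in the worst case. More generally, we prescribe which sets of modes can be compressed simultaneously. For every family of sets of at most $d-2$ modes that is closed under taking subsets, we show that the family occurs and we find its limiting worst-case error. The extremal tensors come from a random construction.

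## 1. Introduction

Multiway data from experiments and simulations are often too large to be factorized directly. A standard remedy has two stages: the tensor is replaced by a small Tucker core, and a Canonical Polyadic Decomposition (CPD) of the core is computed [2]. This is the scheme behind CANDELINC [3]. It works because real Tucker compression can be carried out one mode at a time. If every unfolding has small rank, then all modes can be compressed together without error [4].

For counts, densities and probabilities one wants nonnegative features, because they can be read as parts of the data. The first stage then becomes a nonnegative Tucker decomposition (nnTD). Cohen, Comon and Gillis [5] showed that this stage need not preserve the nonnegative rank. Alexandrov, DeSantis, Manzini and Skau [1] developed the nonnegative scheme, nnCANDELINC, and found a more basic obstacle. They gave a $4\times4\times3$ tensor with no nnTD whose core sides equal the nonnegative ranks of its unfoldings, and they proposed enlarging the core. This leaves a quantitative question. If the unfoldings have small nonnegative rank, how large must the core be, and what error remains when it is smaller?

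In this work, we answer this question asymptotically for cubical tensors of fixed order $d\ge 3$, in the Frobenius norm. Let $d=3$, and suppose that the unfoldings have nonnegative rank at most $r$, with $r=o(n)$ and $\log r/\log\log n\to\infty$. The worst-case squared relative error for a core of shape $(\mu_1n,\mu_2n,\mu_3n)$ tends to

$$1-\mu_1\mu_2-\mu_1\mu_3-\mu_2\mu_3+2\mu_1\mu_2\mu_3. \tag{1.1}$$

Thus halving every side can lose half of the squared norm, and reducing every side tenfold can lose $97.2\%$ of it. The same tensors have exact real cores of polylogarithmic size. Formula (1.1) is one case of a general law, which gives the error for any prescribed pattern of simultaneously compressible modes.

Several earlier results show that two-way views of a tensor lose information. Wang and Yuan [6] point out a tensor of nonnegative rank three whose matricizations all have nonnegative rank two. Draisma, Kushilevitz and Weinreb [7] proved exponential gaps between three-party communication complexity and that of the induced two-party problems. For matrices, Kwan, Sauermann and Zhao [8] separated rank $n^{o(1)}$ from nonnegative rank $n^{1-o(1)}$. These results do not determine the approximation error at a given core shape, and we know of no earlier result that does. Our statements also have analogues in quantum theory: states separable across every cut can be entangled [9], and every pattern of joint measurability occurs [10].

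Our construction borrows two ideas. Sparse random sets and squared shifted intersection sizes come from lower bounds for disjointness and for extended formulations [11, 12]. Separating from nonnegative factorizations by a signed density is a standard method in that area [13], recently combined with smoothing by noise in, for example, [14]. To these we add a polynomial that has a different positivity certificate for each admissible set of modes, and an analysis of Tucker factors that yields the exact constant.

Section 2 recalls the real case. In Section 3, we define compression patterns, prove the upper bound (Theorem 3.6), and state the matching lower bound (Theorem 3.7). They give the limiting error (Corollary 3.8) and the classification of patterns (Corollary 3.9). We also show that the conclusion fails for ranks $o(\log n)$ (Proposition 3.10). Section 4 proves the lower bound. Finally, Section 5 draws the consequences for nnCANDELINC.

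## 2. Compression of Real Valued Tensors

Throughout, $d\ge3$ is fixed, and tensors have entries $\mathcal X(a)$ indexed by $a=(a_1,\dots,a_d)\in[n]^d$. We write $\|\cdot\|$ for the Frobenius norm. The remaining notation is collected in Appendix A.

**Definition 2.1.** A *Tucker decomposition of shape* $m=(m_1,\dots,m_d)$ is an expression

$$\mathcal Y=\mathcal G\times_1F_1\cdots\times_dF_d,\qquad \mathcal G\in\mathbb R^{m_1\times\cdots\times m_d},\quad F_i\in\mathbb R^{n\times m_i}. \tag{2.1}$$

The following fact is classical [4].

**Proposition 2.2.** *For orthogonal projections $\Pi_1,\dots,\Pi_d$ of $\mathbb R^n$,*

$$\|\mathcal X-\mathcal X\times_1\Pi_1\cdots\times_d\Pi_d\|^2\le\sum_i\|\mathcal X-\mathcal X\times_i\Pi_i\|^2 .$$

*In particular, if the column space of each $F_i$ contains that of $\operatorname{unfold}_i(\mathcal X)$, then $\mathcal X$ has the form (2.1) for some real core.*

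*Proof.* The difference on the left is the sum of the mutually orthogonal tensors $\mathcal X\times_1\Pi_1\cdots\times_{i-1}\Pi_{i-1}\times_i(I-\Pi_i)$. The $i$-th has norm at most $\|\mathcal X\times_i(I-\Pi_i)\|$. For the last claim, let $\Pi_i$ project onto the column space of $F_i$. ∎

Over the reals, therefore, modes that can be compressed separately can be compressed together.

## 3. Nonnegative Compression of Nonnegative Tensors

### 3.1. Compressible Sets of Modes

**Definition 3.1.** For $m\in[n]^d$, let $\mathcal T_+(m)$ be the set of tensors (2.1) with $\mathcal G\ge0$ and all $F_i\ge0$. For a nonzero tensor $\mathcal X\ge0$, put

$$\operatorname{err}(\mathcal X;m)=\inf_{\mathcal Y\in\mathcal T_+(m)}\frac{\|\mathcal X-\mathcal Y\|^2}{\|\mathcal X\|^2}.$$

**Definition 3.2.** A set of modes $\tau\subseteq[d]$ is *$r$-compressible* for $\mathcal X$ if $\mathcal X=\mathcal G\times_{i\in\tau}F_i$, with $\mathcal G\ge0$ and with nonnegative factors $F_i$ having at most $r$ columns.

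A single mode $\{i\}$ is $r$-compressible exactly when $\operatorname{rank}_+(\operatorname{unfold}_i(\mathcal X))\le r$. This rank is the $i$-th minimal nonnegative multirank of [1]. Subsets of an $r$-compressible set are $r$-compressible. There is one further relation.

**Proposition 3.3.** *If a set of $d-1$ modes is $r$-compressible, then $[d]$ is $r^{d-1}$-compressible.*

*Proof.* The core has at most $r^{d-1}$ fibers along the remaining mode. Take them as the columns of the remaining factor. ∎

**Definition 3.4.** A *pattern* is a family $\Delta$ of subsets of $[d]$ that contains $\emptyset$ and is closed under taking subsets. It is *proper* if all its members have at most $d-2$ elements. For $\mu\in[0,1]^d$, put

$$p_\Delta(\mu)=\sum_{\sigma\notin\Delta}\ \prod_{i\in\sigma}(1-\mu_i)\prod_{i\notin\sigma}\mu_i .$$

If each mode $i$ is discarded independently with probability $1-\mu_i$, then $p_\Delta(\mu)$ is the probability that the discarded set is not in $\Delta$. Hence $p_\Delta$ is nonincreasing and $1$-Lipschitz in each variable, and

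$$p_\Delta(\mu)\ge\prod_{i\in\sigma}(1-\mu_i)\qquad\text{for every }\sigma\notin\Delta. \tag{3.1}$$

**Example 3.5.** Let $\Delta_1$ consist of $\emptyset$ and all singletons. Its members are all $r$-compressible exactly when every unfolding has nonnegative rank at most $r$. The value $p_{\Delta_1}(\mu)$ is the probability that at least two modes are discarded. For $d=3$ this is (1.1).

### 3.2. Compression by Keeping Slices

The simplest way to shrink a mode is to keep some of its indices. The known factorizations then recover a few of the blocks that were left out.

**Theorem 3.6.** *Let $\Delta$ be a pattern whose members are all $r$-compressible for a nonzero tensor $\mathcal X\ge0$. If $|\Delta|r\le m_i\le n$ for all $i$, then*

$$\operatorname{err}(\mathcal X;m)\le p_\Delta(m/n)+d|\Delta|r/n .$$

*Proof.* Choose independent uniformly random sets $S_i\subseteq[n]$ of sizes $m_i-|\Delta|r$. For an index $a$, put $\sigma(a)=\{i:a_i\notin S_i\}$. Let $\mathcal Y(a)=\mathcal X(a)$ if $\sigma(a)\in\Delta$, and $\mathcal Y(a)=0$ otherwise.

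For $\tau\in\Delta$, write $\mathcal X=\mathcal G^\tau\times_{i\in\tau}F_i^\tau$. Let $F_i$ have as columns the unit vectors $\mathbf e_c$ with $c\in S_i$, together with the columns of all $F_i^\tau$ with $\tau\ni i$, whose entries in $S_i$ are set to zero. There are at most $m_i$ columns. Each block $\{a:\sigma(a)=\tau\}$ of $\mathcal X$, extended by zero, has an nnTD with these factors. Adding the cores gives $\mathcal Y\in\mathcal T_+(m)$.

Every entry is omitted with probability $p_\Delta\big((|S_i|/n)_i\big)\le p_\Delta(m/n)+d|\Delta|r/n$. Taking the expectation of $\|\mathcal X-\mathcal Y\|^2$ proves the claim. ∎

### 3.3. The Worst-Case Error

Our main theorem shows that this construction cannot be improved. A single tensor is extremal for all core shapes at once.

**Theorem 3.7.** *Let $d\ge3$, let $\Delta$ be a proper pattern, and let $\varepsilon>0$. There is a constant $C=C(d,\varepsilon)$ such that, for all sufficiently large $n$, some nonzero nonnegative $n\times\cdots\times n$ tensor $\mathcal X$ has the following properties.*

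1. *The real rank of $\mathcal X$ is at most $(\log n)^C$, and every member of $\Delta$ is $(\log n)^C$-compressible.*
2. *For every $m\in[n]^d$,*
$$\operatorname{err}(\mathcal X;m)\ge p_\Delta(m/n)-\varepsilon .$$
3. *If $\Delta=\Delta_1$, then the matricization of $\mathcal X$ along every bipartition of the modes has nonnegative rank at most $(\log n)^C$.*

The proof occupies Section 4. We first record what follows from it.

**Corollary 3.8.** *Let $\Delta$ be proper. Let $r=r(n)$ satisfy $r=o(n)$ and $\log r/\log\log n\to\infty$, and let $m=m(n)\in[n]^d$ satisfy $m/n\to\mu\in(0,1]^d$. Then*

$$\lim_{n\to\infty}\ \sup_{\mathcal X}\ \operatorname{err}(\mathcal X;m)=p_\Delta(\mu),$$

*where the supremum is over the nonzero nonnegative tensors for which every member of $\Delta$ is $r$-compressible.*

*Proof.* Theorem 3.6 bounds the upper limit by $p_\Delta(\mu)$. For each $\varepsilon$, the tensor of Theorem 3.7 is admissible for large $n$. Hence the lower limit is at least $p_\Delta(\mu)-\varepsilon$. ∎

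**Corollary 3.9.** *Let $\Delta$ be proper and $0<\gamma<1$. For some $C=C(d,\gamma)$ and all large $n$, there is a nonnegative tensor for which every member of $\Delta$ is $(\log n)^C$-compressible, while no other set of modes is $(1-\gamma)n$-compressible.*

*Proof.* Apply Theorem 3.7 with $\varepsilon<\gamma^d$, and use (3.1). ∎

Passing to subsets and Proposition 3.3 are thus the only general rules for deducing polylogarithmic compressibility of one set of modes from that of others. A standard covering argument shows that the logarithmic scale in Theorem 3.7 is necessary, up to the exponent.

**Proposition 3.10.** *Suppose that all unfoldings of a nonzero tensor $\mathcal X\ge0$ have real rank at most $r$, and let $\delta>0$. Then $\operatorname{err}(\mathcal X;m)\le d\delta^2$ whenever all $m_i\ge(1+2/\delta)^r$. In particular, if $r=o(\log n)$, then cores of side $n^{o(1)}$ achieve error $o(1)$.*

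*Proof.* Normalize the nonzero rows of $\operatorname{unfold}_i(\mathcal X)$. A maximal $\delta$-separated subset of them has at most $(1+2/\delta)^r$ elements. Assign each nonzero row to an element within distance $\delta$ of its normalization. For each cluster, form the vector that lists the norms of its rows and vanishes elsewhere. After normalization these vectors are the orthonormal, nonnegative columns of a matrix $F_i$, and $\|\mathcal X-\mathcal X\times_iF_iF_i^{\top}\|\le\delta\|\mathcal X\|$. The core $\mathcal X\times_1F_1^\top\cdots\times_dF_d^\top$ is nonnegative, so Proposition 2.2 applies. ∎

## 4. Construction of the Extremal Tensors

We obtain $\mathcal X$ by evaluating a polynomial at the intersection sizes of random sets. We then split every column of a competing factor into a sparse part and a flat part. Sparse parts are controlled by counting dimensions, and flat parts by a signed test function.

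Fix a proper pattern $\Delta$ and a number $\delta\in(0,1)$, which will be chosen at the end. Implied constants may depend on $d$ and $\delta$, but never on $n$. For functions on $\mathbb N^q$, the norm $\|\cdot\|_2$ and the inner product refer to independent Poisson variables of mean one. The letter $P$ denotes such a variable.

### 4.1. A Polynomial with Many Positivity Certificates

Let $K$ be the set of pairs of distinct modes. For $\sigma\notin\Delta$, let $K_\sigma$ be the set of pairs that meet $\sigma$. Put $\theta=|K_\sigma|+1$ and $\psi(t)=t(t-1)+\theta^2$. For $z\in\mathbb N^K$, define

$$g_\sigma(z)=\sum_{e\in K_\sigma}\psi(z_e)\prod_{e'\ne e}z_{e'}-(2\theta-1)\prod_{e\in K}z_e . \tag{4.1}$$

The negative term can be absorbed by any one of the positive terms. Indeed, for each $e\in K_\sigma$,

$$g_\sigma(z)=(z_e-\theta)^2\prod_{e'\neq e}z_{e'}+\sum_{e''\in K_\sigma\setminus\{e\}}\psi(z_{e''})\prod_{e'\ne e''}z_{e'} . \tag{4.2}$$

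In particular, $g_\sigma\ge0$ on $\mathbb N^K$.

**Example 4.1.** For $d=3$ and $|\sigma|\ge2$, number the three pairs $1,2,3$. Then

$$g_\sigma=z_1z_2z_3(z_1+z_2+z_3-10)+16(z_1z_2+z_1z_3+z_2z_3).$$

This nonnegative function has inner product $-1$ with $w=(z_1-1)(z_2-1)(z_3-1)$. Yet adding independent Poisson noise to any $z\in\mathbb N^3$ gives $w$ the nonnegative mean $z_1z_2z_3$. This discrepancy drives the lower bound.

Take $k$ copies of $K$ for each $\sigma\notin\Delta$. Let $\mathcal E$ be the disjoint union of all these copies, viewed as the edge set of a multigraph on $[d]$. For $z\in\mathbb N^{\mathcal E}$, let $z^{\sigma,t}$ denote its restriction to one copy, and put

$$\Xi(z)=\prod_{\sigma\notin\Delta}\prod_{t=1}^k\frac{g_\sigma(z^{\sigma,t})}{\|g_\sigma\|_2}.$$

Then $\Xi\ge0$ and $\|\Xi\|_2=1$. We use two averaging operations.

- For distinct modes $i,l$, the operator $Q_{il}$ integrates out all variables on edges joining $i$ and $l$, under the Poisson law.
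- For an edge $e$, put $T_eW(z)=\mathbb E\,W(z+P\mathbf e_e)$. The operator $T_\sigma$ is the product of the $T_e$ over all edges that meet $\sigma$.

**Lemma 4.2.** *If $k$ is large enough, then $\|Q_{il}\Xi\|_2\le\delta$ for all $i\ne l$. Moreover, for every $\sigma\notin\Delta$ there is a bounded function $W_\sigma$ on $\mathbb N^{\mathcal E}$ with*

$$T_\sigma W_\sigma\ge0\qquad\text{and}\qquad\|\Xi+W_\sigma\|_2\le\delta .$$

*Proof.* Each $g_\sigma$ depends on each of its variables, so integrating out one variable strictly decreases its norm. The factors of $\Xi$ involve disjoint sets of variables. Hence $\|Q_{il}\Xi\|_2$ decays exponentially in $k$.

Now put $w_\sigma=\prod_{e\in K_\sigma}(z_e-1)\prod_{e\notin K_\sigma}z_e$ and $h=|K\setminus K_\sigma|$. We have

$$\mathbb E(P-1)P=\mathbb E(P-1)^2=1,\qquad \mathbb E(P-1)\psi(P)=\mathbb EP^2=2 .$$

Therefore $\|w_\sigma\|_2^2=2^h$ and $\langle g_\sigma,w_\sigma\rangle=2^h\big(2|K_\sigma|-(2\theta-1)\big)=-2^h$. It follows that $\|g_\sigma+w_\sigma\|_2<\|g_\sigma\|_2$.

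In $\Xi$, replace each of the $k$ factors $g_\sigma$ by $g_\sigma+w_\sigma$, keeping the normalizing constants. The resulting function $\Xi'$ has norm at most $\delta/2$ for large $k$. The difference $\Xi'-\Xi$ is a finite sum of products of functions of disjoint sets of variables. Each factor in these products is either nonnegative, or equal to $z_e-1$ for an edge $e$ that meets $\sigma$.

Replace each nonnegative factor by its minimum with a constant $M$, and each factor $z_e-1$ by $\min(z_e,M)-\mathbb E\min(P,M)$. Call the result $W_\sigma$. It is bounded, and it converges to $\Xi'-\Xi$ in $\|\cdot\|_2$ as $M\to\infty$. The operator $T_\sigma$ acts on each factor separately. It makes each factor nonnegative, because $\mathbb E\min(z_e+P,M)\ge\mathbb E\min(P,M)$. A large $M$ gives both claims. ∎

Fix such a $k$. Fix also a constant $\Lambda$ so large that $\bar\Xi=\min(\Xi,\Lambda)$ satisfies $\|\Xi-\bar\Xi\|_2\le\delta$. Since $0\le\bar\Xi\le\Xi$, we still have $\|Q_{il}\bar\Xi\|_2\le\delta$.

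### 4.2. The Random Tensor

Put

$$L=\lceil\log n\rceil,\qquad s_i=L^{2i+1}\quad(1\le i\le d),\qquad D=L^{2d+3}.$$

For every edge $e$, every endpoint $i$ of $e$, and every $c\in[n]$, choose a *label* $x_{e,i}(c)\subseteq[D^2]$. Each point belongs to each label independently with probability $1/D$. If $e$ has endpoints $i,j$, its *count* is

$$N_e(a_i,a_j)=|x_{e,i}(a_i)\cap x_{e,j}(a_j)| .$$

Let $N(a)\in\mathbb N^{\mathcal E}$ be the vector of counts at $a\in[n]^d$. For a function $\varphi$ on $\mathbb N^{\mathcal E}$, write $\varphi(N)$ for the tensor with entries $\varphi(N(a))$. We define

$$\mathcal X=\Xi(N),\qquad\bar{\mathcal X}=\bar\Xi(N).$$

**Lemma 4.3.** *For every choice of labels, $\mathcal X$ satisfies parts 1 and 3 of Theorem 3.7.*

*Proof.* The count $N_e$ is a sum over the points of $[D^2]$, and $N_e(N_e-1)$ is a sum over ordered pairs of distinct points. Each summand is the indicator that these points lie in both labels. Thus $N_e$ and $\psi(N_e)$ are sums of at most $D^4$ products $u(a_i)v(a_j)$ with $u,v\ge0$. Expanding (4.1) in every factor of $\Xi$ shows that the real rank is $D^{O(1)}$.

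Let $\tau\in\Delta$. For each $\sigma\notin\Delta$ there is a mode $i\in\sigma\setminus\tau$. Since $|\tau|\le d-2$, there is another mode $l\notin\tau$. Use (4.2) with $e=\{i,l\}$. The factor $(N_e-\theta)^2$ does not involve the modes in $\tau$. Expanding all other factors gives

$$\mathcal X(a)=\sum_{\nu=1}^{r}H_\nu\big((a_j)_{j\notin\tau}\big)\prod_{i\in\tau}u_{i,\nu}(a_i),\qquad r=D^{O(1)},$$

with all functions nonnegative. Hence $\tau$ is $r$-compressible.

Finally, let $\Delta=\Delta_1$ and fix a bipartition of the modes. Every $\sigma\notin\Delta_1$ contains two modes. Among these two and any third mode, two lie on the same side of the bipartition, and they form a pair $e\in K_\sigma$. Using (4.2) with this pair and expanding as before proves part 3. ∎

We say that an event holds *with high probability* if its probability tends to one as $n\to\infty$.

**Lemma 4.4.**

**(a)** *The counts of one edge at up to four distinct pairs of indices are within total variation distance $O(1/D)$ of independent Poisson variables of mean one.*

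**(b)** *For a fixed function $\varphi$ of polynomial growth, $n^{-d/2}\|\varphi(N)\|\to\|\varphi\|_2$ in probability.*

**(c)** *With high probability, every family $\{x_{e,i}(c)\}_{c\in[n]}$ is* regular*: all its labels have size within $D/L$ of $D$, any two share at most $L$ points, and each point lies in at most $2n/D$ of them.*

*Proof.* (a) The $D^2$ points contribute independent $0/1$ vectors to the counts. Each vector equals a given unit vector with probability $D^{-2}+O(D^{-3})$. It has two or more ones with probability $O(D^{-3})$, since two distinct pairs involve at least three labels. It is therefore within distance $O(D^{-3})$ of a vector of independent Poisson variables of mean $D^{-2}$. Sum over the points.

(b) The coordinates of $N(a)$ are independent binomial variables that converge to the Poisson law, with each moment bounded. Entries whose indices differ in every mode are independent. Chebyshev's inequality applied to $n^{-d}\sum_a\varphi(N(a))^2$ gives the claim.

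(c) Two labels share at least $L$ points with probability at most $1/L!=n^{-\omega(1)}$. By Chernoff's bound, the other two conditions fail for a given label or point with probability at most $2e^{-D/(3L^2)}$ and $e^{-n/(3D)}$. Take a union bound. ∎

### 4.3. Projections onto Subspaces

Although $\mathcal X$ has small rank, no subspace from a moderately large fixed family captures much more than its share of the norm. Let $\Pi_V$ denote the orthogonal projection onto $V$.

**Lemma 4.5.** *Let $\mathcal V$ be a deterministic family of $\exp(o(nD))$ subspaces of $\mathbb R^{n\times\cdots\times n}$. With high probability, every $V\in\mathcal V$ satisfies*

$$\|\Pi_V\bar{\mathcal X}\|\le\sqrt{\dim V}+(2^d+2)\delta\, n^{d/2}.$$

*Proof.* We first bound the mean. The expectation $\mathbb E\,\bar{\mathcal X}(a)\bar{\mathcal X}(a')$ depends only on $S=\{i:a_i=a_i'\}$; call it $c_S$. By Lemma 4.4(a), $c_S$ converges to the squared norm of the conditional expectation of $\bar\Xi$ given the edges inside $S$. Thus $c_{[d]}\le1+o(1)$. If $i\notin S$, then no edge at $i$ is inside $S$, so $0\le c_S\le\|Q_{il}\bar\Xi\|_2^2+o(1)\le\delta^2+o(1)$ for any $l\ne i$.

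The second-moment matrix of $\bar{\mathcal X}$ is

$$\sum_{S\subseteq[d]}c_S\bigotimes_{i\in S}I\otimes\bigotimes_{i\notin S}(J-I),$$

where $J$ is the all-ones matrix. Each Kronecker product has nuclear norm at most $(2n)^d$. Taking the trace against $\Pi_V$ gives, uniformly in $V$,

$$\mathbb E\|\Pi_V\bar{\mathcal X}\|^2\le\dim V+(4^d\delta^2+o(1))n^d .$$

Let $\mathcal A$ be the set of label configurations that are regular and satisfy $\|\Pi_V\bar{\mathcal X}\|\le\sqrt{\dim V}+(2^d+1)\delta n^{d/2}$. By Markov's inequality and Lemma 4.4(c), the probability of $\mathcal A$ is at least a positive constant independent of $V$.

Next we amplify this probability. A configuration consists of $2|\mathcal E|nD^2$ independent bits of mean $1/D$. Let $\rho$ be its Hamming distance to $\mathcal A$, and apply inequality (B.2) with $v=2|\mathcal E|nD$. Since $\rho=0$ with probability bounded below, $\mathbb E\rho=O(\sqrt{nD})$. Hence for each fixed $\gamma>0$,

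$$\Pr[\rho>\gamma nD]\le\exp(-\Omega_\gamma(nD)).$$

This bound survives a union over $\mathcal V$.

It remains to compare two regular configurations that differ in at most $\gamma nD$ bits. If a count differs, then some point lies in both of its labels in one configuration but not in the other. By regularity, each differing bit accounts in this way for at most $2n/D$ counts. So at most $2\gamma n^2$ counts differ, and at most $2\gamma n^d$ entries of $\bar{\mathcal X}$ differ. The two tensors are then within distance $\Lambda\sqrt{2\gamma}\,n^{d/2}$. Choosing $\gamma=\delta^2/(2\Lambda^2)$ finishes the proof. ∎

### 4.4. Flat Factors

Let $e$ have endpoints $i,j$, and let $A\subseteq[n]$ be a set of indices in mode $i$. Call a point *shared* if it lies in at least two of the labels $x_{e,i}(a)$ with $a\in A$. For $a\in A$ and $b\in[n]$, let $Z_e^A(a,b)$ be the number of shared points in $x_{e,i}(a)\cap x_{e,j}(b)$. The next lemma says that the rest of the count acts as Poisson noise, simultaneously for all $A$ of size $s_i$.

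**Lemma 4.6.** *Fix $\eta\in(0,1)$ and put $s=s_i$. For each $s$-set $A$, let $\mathcal H(A)$ be a family of $\exp(O(s/L))$ functions $A\times\mathbb N\to[-1,1]$, determined by the labels of edges other than $e$. With high probability, every $s$-set $A$ has a set $B_e(A)$ of at most $L^2$ indices such that*

$$\Big|\frac1s\sum_{a\in A}\Big(\varphi\big(a,N_e(a,b)\big)-\mathbb E_P\,\varphi\big(a,Z_e^A(a,b)+P\big)\Big)\Big|\le\eta \tag{4.3}$$

*for all $b\notin B_e(A)$ and all $\varphi\in\mathcal H(A)$.*

*Proof.* Condition on the labels of all other edges and on a regular family $x_{e,i}$. Fix $A$, $b$ and $\varphi$. The unshared parts of the labels $x_{e,i}(a)$, $a\in A$, are pairwise disjoint. Each has size $D+O(D/L)$, because $sL\le D/L$.

Condition further on the shared points of $x_{e,j}(b)$. This determines all $Z_e^A(a,b)$. The differences $N_e(a,b)-Z_e^A(a,b)$, for $a\in A$, are then independent binomial variables. Each is within total variation distance $O(1/L)$ of $P$. By Hoeffding's inequality (B.1), (4.3) fails with probability at most $2e^{-\eta^2s/8}$ for large $n$.

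Let $B_e(A)$ consist of those $b$ for which (4.3) fails for some $\varphi$. For large $n$, each $b$ belongs to it with probability at most $e^{-\eta^2s/16}$. These events are independent over $b$, since they depend on different labels $x_{e,j}(b)$. The probability that some $A$ has $|B_e(A)|\ge L^2$ is therefore at most

$$n^{s+L^2}e^{-\eta^2sL^2/16}\le e^{2sL-\eta^2sL^2/16}=o(1).\qquad∎$$

Call a probability vector *$s$-flat* if its entries are at most $1/s$. The $s$-flat vectors are the convex combinations of the uniform distributions on $s$-sets. In the products below, each vector is placed in its own mode.

**Lemma 4.7.** *Fix $\sigma\notin\Delta$ and $\eta\in(0,1)$. With high probability the following holds. To every $i\in\sigma$, $j\notin\sigma$ and $s_i$-flat vector $f$, one can attach a set $B_{ij}(f)$ of at most $|\mathcal E|L^2/\eta$ indices so that*

$$\Big\langle W_\sigma(N),\ \bigotimes_{i\in\sigma}f_i\otimes\bigotimes_{j\notin\sigma}\mathbf e_{c_j}\Big\rangle\ge-4|\mathcal E|\,\eta\,\|W_\sigma\|_\infty$$

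*whenever each $f_i$ is $s_i$-flat and $c_j\notin B_{ij}(f_i)$ for all $i\in\sigma$, $j\notin\sigma$.*

*Proof.* By scaling, assume $\|W_\sigma\|_\infty=1$. For an edge that meets $\sigma$, call its smallest endpoint in $\sigma$ its *owner*. List these edges as $e_1,\dots,e_q$ in nondecreasing order of owner, and put $W^t=T_{e_1}\cdots T_{e_t}W_\sigma$. Then $\|W^t\|_\infty\le1$ and $W^q\ge0$.

Suppose we are given $s_i$-sets $A_i$ for $i\in\sigma$, and an index $a$ with $a_i\in A_i$ for $i\in\sigma$. Let $N^t(a)$ be obtained from $N(a)$ by replacing $N_e$ with $Z_e^{A_i}$ for $e=e_1,\dots,e_t$, where $i$ is the owner of $e$.

Consider $e=e_t$, with owner $i$ and other endpoint $j$. Let $\mathcal H(A_i)$ consist of the functions

$$(a_i,z)\longmapsto W^{t-1}\big(N^{t-1}(a)\text{ with coordinate }e\text{ set to }z\big),$$

for all admissible choices of the other indices and of the sets $A_h$ with $h<i$. The sets $A_h$ with $h>i$ do not occur, by the ordering. These functions do not depend on the labels of $e$. Their number is at most $n^{d+\sum_{h<i}s_h}=\exp(O(s_i/L))$. So Lemma 4.6 applies, and we assume its conclusion for $e_1,\dots,e_q$.

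For each $s_i$-flat $f$, fix a representation of $f$ as the mean of the uniform distribution on a random $s_i$-set $A_i$. For $j\notin\sigma$, let $B_{ij}(f)$ consist of those $c$ such that $\Pr[c\in B_e(A_i)]>\eta$ for some edge $e$ joining $i$ and $j$. Since $|B_e(A_i)|\le L^2$, this set has the stated size.

Given the $f_i$ and $c_j$, draw the sets $A_i$ independently. Draw $a_i$ uniformly from $A_i$ for $i\in\sigma$, and put $a_j=c_j$ for $j\notin\sigma$. Let $\Phi_t=\mathbb E\,W^t(N^t(a))$, with the labels held fixed. Then $\Phi_0$ is the inner product in the statement, and $\Phi_q\ge0$.

At step $t$, condition on all the sets and on all indices except $a_i$. By (4.3),

$$|\Phi_t-\Phi_{t-1}|\le\eta+2\Pr[a_j\in B_e(A_i)].$$

If $j\notin\sigma$, this probability is at most $\eta$ by the choice of $c_j$. If $j\in\sigma$, then $a_j$ has law $f_j$ and is independent of $A_i$, so the probability is at most $L^2/s_j\le1/L$. For large $n$ each step costs at most $4\eta$, and there are at most $|\mathcal E|$ steps. ∎

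### 4.5. Exceptional Slices

Lemma 4.7 leaves out a few slices for each column of a factor. Together these may cover the whole tensor, so they need a separate estimate. It uses the presence of a third mode.

**Lemma 4.8.** *Fix distinct modes $i,j$ and a constant $\beta$. With high probability,*

$$\langle\mathcal X,\mathcal Y'\rangle\le3\delta\, n^{d/2}\|\mathcal Y'\|$$

*for every sum $\mathcal Y'$ of at most $\beta nL^2$ terms $f\otimes\mathbf e_c\otimes H$. Here $f\ge0$ lies in mode $i$, the unit vector $\mathbf e_c$ lies in mode $j$, and $H\ge0$ occupies the other modes.*

*Proof.* Choose a third mode $l$. Put $\Xi^\circ=\bar\Xi-Q_{il}\bar\Xi$ and $\mathcal X^\circ=\Xi^\circ(N)$. The function $\Xi^\circ$ is bounded, $Q_{il}\Xi^\circ=0$, and $\|\Xi-\Xi^\circ\|_2\le2\delta$. By Lemma 4.4(b), it suffices to prove $\langle\mathcal X^\circ,\mathcal Y'\rangle\le o(n^{d/2})\|\mathcal Y'\|$.

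Let $M_c$ be the slice $a_j=c$ of $\mathcal X^\circ$, unfolded along mode $i$ into an $n\times n^{d-2}$ matrix. Then

$$\|M_c\|_{\mathrm{op}}^4\le\sum_{u,u',t,t'}M_c(u,t)M_c(u',t)M_c(u,t')M_c(u',t').$$

Consider a term with $u\ne u'$ and $t_l\ne t_l'$, and condition on all edges except those joining $i$ and $l$. By Lemma 4.4(a), the counts on the latter edges can be replaced by independent Poisson variables at a cost of $O(1/D)$. The expectation then vanishes, because $Q_{il}\Xi^\circ=0$. The other terms form a fraction at most $2/n$ of the sum. Hence $\mathbb E\|M_c\|_{\mathrm{op}}^4=O(n^{2d-2}/D)$.

Call $c$ *heavy* if $\|M_c\|_{\mathrm{op}}>n^{(d-1)/2}D^{-1/8}$. Two applications of Markov's inequality show that, with high probability, at most $nD^{-1/4}$ indices are heavy. Since $\Xi^\circ$ is bounded, the heavy slices contribute $O(n^{d/2}D^{-1/8})\|\mathcal Y'\|$.

The terms of $\mathcal Y'$ are nonnegative, so $\sum\|f\|^2\|H\|^2\le\|\mathcal Y'\|^2$. By the Cauchy–Schwarz inequality, the other slices contribute at most

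$$n^{(d-1)/2}D^{-1/8}\sum\|f\|\,\|H\|\le\sqrt\beta\,LD^{-1/8}\,n^{d/2}\|\mathcal Y'\|.$$

This is $o(n^{d/2})\|\mathcal Y'\|$, since $D\ge L^9$. ∎

### 4.6. Proof of Theorem 3.7

By Lemma 4.3, only part 2 remains. Choose $\eta\in(0,1)$ so that $4|\mathcal E|\eta\|W_\sigma\|_\infty\le\delta$ for all $\sigma\notin\Delta$. Fix labels for which the following finitely many high-probability statements hold:

- Lemma 4.7 for every $\sigma\notin\Delta$, and Lemma 4.8 for all $i\ne j$ with $\beta=|\mathcal E|/\eta$;
- Lemma 4.5 for the deterministic family $\mathcal V$ defined below;
- $\|\mathcal X\|=(1+o(1))n^{d/2}$, $\ \|\mathcal X-\bar{\mathcal X}\|\le2\delta n^{d/2}$, and $\|\mathcal X+W_\sigma(N)\|\le2\delta n^{d/2}$ for all $\sigma\notin\Delta$, by Lemma 4.4(b).

Let $m\in[n]^d$ and let $\mathcal Y\in\mathcal T_+(m)$ be nonzero. Delete the zero columns of its factors and scale the others to have sum one. Then $\|\mathcal G\|_1=\|\mathcal Y\|_1\le n^{d/2}\|\mathcal Y\|$.

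*Splitting the factors.* For a column $f$ of $F_i$, let $t$ be its $s_i$-th largest entry. Put $f^\flat=\min(f,t)$, entrywise, and $f^\sharp=f-f^\flat$. Then $f^\flat$ is a nonnegative multiple of an $s_i$-flat vector, and $f^\sharp\ge0$ has fewer than $s_i$ nonzero entries. This gives $F_i=F_i^\flat+F_i^\sharp$ and

$$\mathcal Y=\sum_{\sigma\subseteq[d]}\mathcal Y_\sigma,\qquad\mathcal Y_\sigma=\mathcal G\times_{i\in\sigma}F_i^\flat\times_{j\notin\sigma}F_j^\sharp\ \ge0 .$$

We use repeatedly that any tensor between $0$ and $\mathcal Y$ has norm at most $\|\mathcal Y\|$.

*The terms with $\sigma\notin\Delta$.* Absorb the factors $F_j^\sharp$ into the core. Then $\mathcal Y_\sigma$ is a nonnegative combination of products $\bigotimes_{i\in\sigma}f_i\otimes\bigotimes_{j\notin\sigma}\mathbf e_{c_j}$, where $f_i$ ranges over at most $n$ vectors that are $s_i$-flat.

If $c_j\in B_{ij}(f_i)$ for some pair $(i,j)$, assign the product to the first such pair. After grouping by $(f_i,c_j)$, the products assigned to one pair form a tensor of the kind covered by Lemma 4.8. Let $\mathcal Y''$ be the sum of the unassigned products, with their coefficients. These coefficients sum to $\|\mathcal Y''\|_1$, so Lemma 4.7 gives

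$$\begin{aligned}\langle\mathcal X,\mathcal Y''\rangle&=\langle\mathcal X+W_\sigma(N),\mathcal Y''\rangle-\langle W_\sigma(N),\mathcal Y''\rangle\\&\le2\delta n^{d/2}\|\mathcal Y''\|+\delta\|\mathcal Y''\|_1\le3\delta n^{d/2}\|\mathcal Y\|.\end{aligned}$$

Adding the assigned parts, we obtain

$$\langle\mathcal X,\mathcal Y_\sigma\rangle\le3(1+d^2)\,\delta\, n^{d/2}\|\mathcal Y\|\qquad(\sigma\notin\Delta). \tag{4.4}$$

*The terms with $\sigma\in\Delta$.* Round every entry of every $F_j^\sharp$ down to a multiple of $n^{-d-1}$. Let $\widetilde{\mathcal Y}$ be the resulting value of $\sum_{\sigma\in\Delta}\mathcal Y_\sigma$. Each column changes by at most $n^{-d}$ in $\|\cdot\|_1$, so this sum changes by at most $2^ddn^{-d}\|\mathcal G\|_1=o(1)\|\mathcal Y\|$. Moreover, $0\le\widetilde{\mathcal Y}\le\mathcal Y$.

Let $U_j$ be the column space of the rounded $F_j^\sharp$. Since $\Delta$ is closed under taking subsets, $\widetilde{\mathcal Y}$ lies in

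$$V=\sum_{\sigma\in\Delta}\ \bigotimes_{i\in\sigma}\mathbb R^n\otimes\bigotimes_{j\notin\sigma}U_j=\bigoplus_{\sigma\in\Delta}\ \bigotimes_{i\in\sigma}U_i^\perp\otimes\bigotimes_{j\notin\sigma}U_j .$$

As $\dim U_j\le m_j$ and $p_\Delta$ is nonincreasing,

$$\dim V=n^d\Big(1-p_\Delta\big((\dim U_j/n)_j\big)\Big)\le n^d\big(1-p_\Delta(m/n)\big).$$

A rounded column has at most $s_d$ nonzero entries, all in $[0,1]$, so it has $\exp(O(s_dL))$ possible values. The space $V$ is determined by at most $dn$ such columns. Let $\mathcal V$ be the family of all spaces that arise in this way, over all shapes. It does not depend on the labels, and it has $\exp(O(ns_dL))=\exp(O(nD/L))$ members. Lemma 4.5 gives

$$\langle\mathcal X,\widetilde{\mathcal Y}\rangle\le\big(\|\Pi_V\bar{\mathcal X}\|+\|\mathcal X-\bar{\mathcal X}\|\big)\|\mathcal Y\|\le\Big(\sqrt{1-p_\Delta(m/n)}+(2^d+4)\delta\Big)n^{d/2}\|\mathcal Y\| . \tag{4.5}$$

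*Conclusion.* Add (4.4), (4.5) and the rounding error. For large $n$ we get

$$\langle\mathcal X,\mathcal Y\rangle\le\kappa\|\mathcal X\|\,\|\mathcal Y\|,\qquad\kappa=\sqrt{1-p_\Delta(m/n)}+C_d\delta,$$

where $C_d$ depends only on $d$. The same inequality is trivial for $\mathcal Y=0$. Therefore

$$\|\mathcal X-\mathcal Y\|^2\ge(1-\kappa^2)\|\mathcal X\|^2\ge\big(p_\Delta(m/n)-2C_d\delta-C_d^2\delta^2\big)\|\mathcal X\|^2 .$$

Choosing $\delta$ with $2C_d\delta+C_d^2\delta^2\le\varepsilon$ completes the proof. ∎

## 5. Consequences for nnCANDELINC

Throughout this section, $\mathcal X$ is the tensor of Theorem 3.7 for $\Delta_1$. Its minimal nonnegative multiranks are at most $(\log n)^C$.

### 5.1. The Optimization Problem

For a shape $m$ and a number of components $R$, nnCANDELINC [1] minimizes

$$\|\mathcal X-\mathcal I\times_1F_1B_1\cdots\times_dF_dB_d\|^2$$

over nonnegative $F_i\in\mathbb R^{n\times m_i}$ and $B_i\in\mathbb R^{m_i\times R}$, where $\mathcal I$ is the diagonal identity tensor. Every candidate lies in $\mathcal T_+(m)$, and the candidates exhaust $\mathcal T_+(m)$ when $R\ge\prod_im_i$. Corollary 3.8 therefore gives the limiting worst-case relative value of this problem when $R$ is unrestricted.

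The lower bound holds for every $R$ and every algorithm. In particular, it applies to both procedures of [1], whether the nnTD or the nonnegative CPD is computed first. By (3.1), if two of the $m_i$ are $o(n)$, the squared relative error is at least $1-\varepsilon-o(1)$. The zero tensor has error one.

### 5.2. The Canonical Multirank and Other Formats

The enlarged core proposed in [1] has the *canonical multirank*, which consists of the nonnegative ranks of the factors of a unique nonnegative CPD. The following bound does not require uniqueness.

**Corollary 5.1.** *Let $0<\gamma<1$ and take $\varepsilon<\gamma^2$. In every exact nonnegative polyadic decomposition of $\mathcal X$, all but at most one of the factor matrices have nonnegative rank greater than $(1-\gamma)n$.*

*Proof.* Nonnegative factorizations of the factor matrices give an exact nnTD whose shape consists of their nonnegative ranks. If two of these were at most $(1-\gamma)n$, then Theorem 3.7 and (3.1) would give $0\ge\gamma^2-\varepsilon$. ∎

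Changing to the tensor train format does not help. A tensor train with nonnegative cores and with first and last ranks $r_1,r_{d-1}\le n$ belongs to $\mathcal T_+(r_1,n,\dots,n,r_{d-1})$. Its squared relative error on $\mathcal X$ is therefore at least $(1-r_1/n)(1-r_{d-1}/n)-\varepsilon$. This holds although every matricization of $\mathcal X$ has polylogarithmic nonnegative rank.

Dropping the sign constraint on the core does help. By Proposition 2.2, nonnegative factorizations of the unfoldings yield an exact Tucker decomposition of $\mathcal X$ with nonnegative factors and a real core of polylogarithmic size. This is the model studied in [15]. For these tensors, the whole loss comes from requiring the core to be nonnegative together with the factors.

Our exponent $C$ grows as $\varepsilon$ decreases, and we have not tried to optimize it. The exact location of the transition between Proposition 3.10 and Theorem 3.7 is not determined here.

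## Appendix A. Notation and Operations

We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$, and logarithms are natural. The product $\mathcal G\times_iF$ applies the matrix $F$ to every mode-$i$ fiber of $\mathcal G$. The notation $\times_{i\in\tau}F_i$ means that this is done for each $i\in\tau$. The matrix $\operatorname{unfold}_i(\mathcal X)$ has the mode-$i$ fibers of $\mathcal X$ as its columns. A matricization indexes rows by one side of a bipartition of the modes and columns by the other.

The nonnegative rank, $\operatorname{rank}_+$, of a matrix is the least inner dimension of a factorization into two nonnegative matrices. The real rank of a tensor is the least number of real rank-one tensors that sum to it. Finally, $\|\cdot\|_1$ is the sum of the absolute values of the entries, and $\|\cdot\|_{\mathrm{op}}$ is the spectral norm.

## Appendix B. Concentration Inequalities

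For independent variables $\xi_1,\dots,\xi_s\in[-1,1]$, Hoeffding's inequality [16] states that

$$\Pr\Big[\Big|\frac1s\sum_a(\xi_a-\mathbb E\xi_a)\Big|\ge t\Big]\le2e^{-st^2/2}. \tag{B.1}$$

Freedman's inequality [17] concerns a martingale with increments bounded by one in absolute value, whose conditional variances sum to at most $v$. It bounds the probability of a deviation of at least $t$ in a given direction by $\exp(-t^2/(2(v+t)))$.

Let $\rho$ be a function of $q$ independent bits of mean $p$ that changes by at most one when a bit is flipped. Its Doob martingale has increments bounded by one and conditional variances at most $p$. Hence, with $v=qp$,

$$\Pr\big[|\rho-\mathbb E\rho|\ge t\big]\le2\exp\Big(-\frac{t^2}{2(v+t)}\Big). \tag{B.2}$$
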